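# Sampling and Volume Radius at the Cost of the Cutting-Plane Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cutting-plane method minimizes a convex function over any convex body in $\mathbb R^d$ with $\widetilde O(d)$ oracle calls. We show that adding entropy to the objective does not raise this cost when the accuracy per dimension is fixed. For constrained and composite log-concave targets, we generate a point whose law is within Kullback–Leibler divergence $\varepsilon d$ of the target, and we estimate the log-normalizing constant within $\varepsilon d$. Both tasks take $\widetilde O(d\,\mathrm{poly}(1/\varepsilon))$ separation calls. No warm start or rounding is needed, and radii and Lipschitz constants enter only through logarithms. In particular, $\mathrm{vol}(K)^{1/d}$ can be approximated within any fixed factor $1+\varepsilon$ with $\widetilde O(d)$ calls, for every convex body $K$. The exponent of $d$ is optimal.

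The algorithm is a random walk that changes its metric along the cuts it meets, so it does not preserve the target. We bound its entropy by a variational argument, built on a sup-norm stability lemma for optimal transport potentials.

**Key words.** Log-concave sampling, volume radius, cutting-plane method, separation oracles, optimal transport, epigraph lifting.

## 1 Introduction

This paper compares the oracle cost of log-concave sampling with that of convex optimization when nothing is known about the shape of the target.

**Problem formulation.** Following Dang and Liang [1], we consider the constrained and composite targets
$$\nu(x)=Z^{-1}e^{-f(x)}\mathbf 1_K(x),\qquad \tilde\nu(x)=\tilde Z^{-1}e^{-f(x)-h(x)},\tag{1}$$
where $K\subset\mathbb R^d$ is a convex body and $f,h$ are convex. Every probability density $\varrho$ on $K$ satisfies
$$\int f\varrho+\int\varrho\log\varrho=\mathsf{KL}(\varrho\|\nu)-\log Z.\tag{2}$$
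Thus sampling asks for the minimizer of this free energy, and integration asks for its minimum value. Without the entropy term, cutting-plane methods solve the problem with $\widetilde O(d)$ calls, however badly $K$ and $f$ are conditioned [2, 3]. We ask whether the same budget suffices for (2). Free energy adds over independent coordinates, so we measure the error per dimension:

- **(S)** generate a point whose law $\varrho$ satisfies $\mathsf{KL}(\varrho\|\nu)\le\varepsilon d$;
- **(I)** compute $\hat Z$ such that $|\log\hat Z-\log Z|\le\varepsilon d$ with probability at least $9/10$.

For $f=0$, task (I) approximates the volume radius of $K$ within a factor $e^\varepsilon$. If $f$ is $1/\eta$-strongly convex, as in a restricted Gaussian oracle with any step size $\eta$, then (S) and Talagrand's inequality give $\mathcal W_2^2(\varrho,\nu)\le2\varepsilon\eta d$.

**Cutting planes revisited.** The sampler of [1] runs a complete cutting-plane method inside every step. We spread the work of a single such run over the whole walk. The walk takes small random steps in a metric $H$, and it receives a cut whenever it drifts out of $K$. A cut that is short in the metric pushes the walk back. A long cut reveals a thin direction and is added to $H$.

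The metric may change $\widetilde O(d)$ times in $\widetilde O(d)$ steps. Restarting after each change would cost $d^2$ calls, while continuing destroys stationarity. We show that the walk can continue. All the changes together cost only $\varepsilon d$ in entropy, even though they depend on the trajectory.

**Contributions.** Let $\Lambda$ be the logarithm of the product of the dimension, $1/\varepsilon$, and the condition parameters.

*Variational analysis.* Theorem 3.1 gives a nearly optimal entropy bound for walks whose metric undergoes trajectory-dependent rank-one changes.

*Constrained sampling.* Theorem 4.1 solves (S) and (I) with
$$d\,(\Lambda/\varepsilon)^{O(1)}$$
expected separation calls. Theorem 4.8 shows that both tasks need $\Omega(d)$ calls. Corollary 4.7 approximates the volume radius with $\widetilde O(d^2)$ membership calls, or within a factor close to $2$ with $\widetilde O(d)$ linear optimization calls.

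*Composite sampling.* Theorem 5.1 gives the same nearly linear bound for $\tilde\nu$, with the oracle used in [1].

These results have three limits. A divergence of $\varepsilon d$ does not imply closeness in total variation. The power of $\Lambda/\varepsilon$ is large. We count oracle calls and do not analyze arithmetic cost.

**Comparison to existing works.** The bounds of [1] assume a warm start. They multiply at least $d$ iterations by $\widetilde O(d)$ calls, and they depend polynomially on the radii, the covariance and the Lipschitz constants.

Algorithms for arbitrary bodies, starting with [4], first round the target. Kook and Vempala [5] round log-concave distributions with $\widetilde O(d^{3.5})$ evaluations, and they sample near-isotropic ones from a cold start with $\widetilde O(d^{2.5})$ [6]. Liu, Peng, Stepin and Tang [7] obtain rounding and volume with $\widetilde O(d^3)$ membership calls, and they prove that isotropic rounding needs $\widetilde\Omega(d^3)$. A weak separation call can be simulated by $\widetilde O(d)$ membership calls [8], so this route cannot go below about $d^2$ weak separation calls. These works reach much higher accuracy than (S) and (I). However, we know of no published subquadratic bound for arbitrary bodies even at constant $\varepsilon$. Randomness is necessary for the volume radius [9].

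Several ingredients are borrowed.

- Rank-one updates with a determinant potential come from the ellipsoid method and the online Newton step [10]. Dropping old cuts goes back to Vaidya [2].
- Replacing projections by separation steps is used in online learning [11]. Our choice of center combines the center-of-gravity method with exponential weights.
- With a fixed metric, the walk resembles projected Langevin Monte Carlo [12], and the analysis is a dual form of the averaging argument in [13].
- The level-set iteration in Lemma 3.2 is in the spirit of Kołodziej's estimates for Monge–Ampère equations [14]. The binary schedule in Lemma 3.3 is that of Bentley and Saxe [15].
- Section 4.3 uses the power lifting of [16] and annealing as in [17].

**Organization.** Section 2 fixes notation. Section 3 proves the entropy bound. Sections 4 and 5 treat constrained and composite targets, and Section 6 concludes. Appendix A contains elementary lemmas. Appendix B proves the corollary and the lower bound.

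## 2 Notation and Definitions

We write $\mathbb B$ for the Euclidean unit ball, $|S|$ for volume, and $\|v\|_H^2=v^\top Hv$. The letter $C$ denotes universal constants that may change between occurrences. A random vector $w$ has *density $\mu$ on an event $\mathcal E$* if $\Pr(\mathcal E,w\in S)=\int_S\mu$ for all Borel $S$.

**Oracles.** A separation oracle for $K$ accepts $z$ if $z\in K$. Otherwise it returns $n$ with $\langle n,y\rangle<\langle n,z\rangle$ for all $y\in K$. When $0\in K$, a *$\gamma$-separation oracle* either certifies $z\in(1+\gamma)K$ or returns $n\ne0$ with $\langle n,y\rangle\le\langle n,z\rangle$ on $K$. Answers may be random and may depend on the past.

**Log-concave laws.** A halfspace containing the mean has mass at least $1/e$. A real log-concave variable $S$ with standard deviation $\tau$ has density at most $1/\tau$, and $\Pr(|S-\mathbb ES|>t\tau)\le e^{1-t}$. See [18, Section 5].

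**Change of measure.** For probability measures $P,P'$ and an event $\mathcal A$,
$$P(\mathcal A)\log\frac1{P'(\mathcal A)}\le\mathsf{KL}(P\|P')+\log2.\tag{3}$$

**Kantorovich duality** [19, Theorem 5.10]. Take two finite measures of equal mass on compact metric spaces, and a continuous function $b(x,y)$. There are a coupling $\Gamma$ and a continuous $\phi$ such that $g(y)=\max_x\{b(x,y)-\phi(x)\}$ satisfies $\phi(x)+g(y)=b(x,y)$ for $\Gamma$-almost all $(x,y)$.

**Alexandrov's theorem** [19, Theorem 14.25]. A finite convex function $\varphi$ has, at almost every $\zeta$, a Hessian such that
$$\partial\varphi(\zeta+v)\subseteq\nabla\varphi(\zeta)+\nabla^2\varphi(\zeta)v+o(\|v\|)\mathbb B.$$
Its distributional Laplacian is a nonnegative measure with absolutely continuous part $\operatorname{tr}\nabla^2\varphi$.

## 3 Variational Analysis of Adaptive Walks

This section involves no oracles. Fix a convex body $\mathcal Y\subseteq R\mathbb B$, a step size $\sigma\in(0,1]$, a threshold $W\ge1$ and a positive integer $N$.

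The state of an *adaptive walk* is a point $x$ and a finite list $\mathcal I$ of affine functions. Its metric is
$$H=R^{-2}I_d+\sum_{u\in\mathcal I}\nabla u\,\nabla u^\top.$$
It starts with $x=0$ and an empty list. It performs finitely many operations of the following kinds, each chosen on the basis of the past.

- **Noise** (allowed when $\|x\|\le2R$). Draw fresh independent variables $\xi$, $v$ and $U$, uniform on the unit sphere, on $\mathbb B$ and on $[0,1]$. Record the *probe* $w=x+\sigma\sqrt U H^{-1/2}v$. Move to $x+\sigma H^{-1/2}\xi$.
- **Descent.** Move to a point $x'$ with $\|x'-x\|_H\le1$ and $\|x'-y\|_H\le\|x-y\|_H$ for all $y\in\mathcal Y$.
- **Insertion.** Append an affine $u$ with $u(x)=0$. Put $\operatorname{cost}(u)=\max\{1,\max_{\mathcal Y}|u|\}$.

After each move, every $u$ with $|u(x)|>W$ is deleted. There are exactly $N$ noise steps. Let $T=N\sigma^2$, and let $\mathcal C$ be the total cost of all insertions.

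The main result of the section says that a cheap walk whose probes stay in a set barely larger than $\mathcal Y$ must nearly fill that set. It is proved at the end of Subsection 3.2.

**Theorem 3.1.** *Let $0<\alpha\le1/100$, and assume*
$$T\ge1/\alpha,\qquad W\,\mathbb E\mathcal C\le\alpha^2T/\log^3T.\tag{4}$$
*Let $w$ be the probe of an independent, uniformly chosen noise step. Let $\mathcal X\subseteq2R\mathbb B$ be compact with $|\mathcal X|\le e^{\alpha d}|\mathcal Y|$. Suppose $w\in\mathcal X$ on an event $\mathcal E$ of probability at least $1-\alpha$. Then there is an event $\mathcal E'\subseteq\mathcal E$ of probability at least $1-C\alpha^{1/3}$ on which $w$ has density at most $e^{\alpha^{1/3}d}/|\mathcal X|$.*

### 3.1 Stable transport potentials

Fix a Borel function $q\ge0$ that vanishes outside $\mathcal X$ and has $\int q\le|\mathcal Y|$. We also regard $q$ as a measure. A *surplus* is a continuous function $b$ on $\mathcal X\times\mathcal Y$ that is affine in $y$. For $g\in C(\mathcal Y)$, put
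$$g^b(x)=\max_{y\in\mathcal Y}\{b(x,y)-g(y)\}.$$
We call $g$ *$\kappa$-admissible for $b$* if some measure $\Gamma$, its *witness*, has first marginal $\kappa q$, has second marginal at most Lebesgue measure, and is concentrated on $\{g^b(x)+g(y)=b(x,y)\}$.

Lipschitz constants in this subsection refer to the norm with unit ball $\mathcal Y-\mathcal Y$. If $|b|\le L/2$, then every $b(x,\cdot)$ is $L$-Lipschitz.

The first lemma repairs a potential after a change of surplus. Giving up a factor $e^{-\delta d}$ of mass keeps the repair small in sup norm, with no dependence on $d$.

**Lemma 3.2.** *Let $L\ge1$, let $g$ be $L$-Lipschitz, let $b'$ be a surplus with $|b'|\le L/2$, and let $0<\kappa'<1$. There is an $L$-Lipschitz $g'\ge g$ that is $\kappa'$-admissible for $b'$.*

*Suppose also that $g$ is $\kappa$-admissible for $b$, that $|b-b'|\le\omega$, and that $\kappa'=e^{-\delta d}\kappa$, where $\omega,\delta>0$. Then $g'$ can be chosen so that*
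$$g'-g\le1+\frac{2\omega}{\delta}\log(4L).\tag{5}$$

*Proof.* **Step 1: construction.** Add to $\mathcal X$ an isolated point $*$, and set $b'(*,y)=g(y)$. Put the measure $\kappa'q$ on $\mathcal X$ and the mass $|\mathcal Y|-\kappa'\int q$ on $*$. Apply Kantorovich duality between this measure and Lebesgue measure on $\mathcal Y$. We obtain $\Gamma'$, $\phi$ and $g'$, normalized by $\phi(*)=0$.

The function $g'$ is a maximum of $L$-Lipschitz functions, one of which is $g$. Hence it is $L$-Lipschitz and $g'\ge g$. Since $(g')^{b'}\le\phi$, the restriction of $\Gamma'$ to $\mathcal X\times\mathcal Y$ is a witness.

**Step 2: decay of level sets.** Write $m(t)=|\{g'-g>t\}|$. For $t\ge0$, define
$$S_t=\{x\in\mathcal X:(g')^{b'}(x)<g^b(x)+\omega-t\}.$$
For $\Gamma'$-almost every $(x,y)$ with $g'(y)-g(y)>t$, we have $x\ne*$ and
$$(g')^{b'}(x)=b'(x,y)-g'(y)<b(x,y)+\omega-g(y)-t\le g^b(x)+\omega-t.$$
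Therefore $m(t)\le\kappa'q(S_t)$.

Let $\Gamma$ be a witness for $g$. For $\Gamma$-almost every $(x,y)$ with $x\in S_t$,
$$g'(y)\ge b'(x,y)-(g')^{b'}(x)>b(x,y)-g^b(x)+t-2\omega=g(y)+t-2\omega.$$
Therefore $\kappa q(S_t)\le m(t-2\omega)$. Together these give $m(t)\le e^{-\delta d}m(t-2\omega)$ for $t\ge0$. Iterating until the argument becomes negative yields
$$m(t)\le e^{-\delta dt/(2\omega)}|\mathcal Y|.\tag{6}$$

**Step 3: the maximum.** Suppose $g'-g$ has maximum $t+1$ at $y^*$, with $t\ge0$. This function is $2L$-Lipschitz, so it exceeds $t$ on $y^*+(\mathcal Y-y^*)/(4L)$. Thus $m(t)\ge(4L)^{-d}|\mathcal Y|$. Comparing with (6) proves (5). ∎

Repairing the latest potential after every change would lose too much mass. The next lemma arranges that each potential descends from only logarithmically many repairs.

**Lemma 3.3.** *Let $b_0,\dots,b_n$ be surpluses with $n<T$, $|b_0|\le2$ and $|b_t-b_{t-1}|\le1$. There are functions $g_t\ge g_0$, each depending measurably on $b_0,\dots,b_t$ only, such that $g_t$ is $e^{-\alpha d}$-admissible for $b_t$ and*
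$$\sum_{t=1}^n\|g_t-g_{t-1}\|_\infty\le\frac{Cn\log^3T}{\alpha}.\tag{7}$$

*Proof.* Put $\ell=\lceil\log_2T\rceil$, $\delta=\alpha/(\ell+1)$ and $L=2(T+2)$. Obtain $g_0$ from Lemma 3.2 with $g=0$ and $\kappa'=e^{-\delta d}$.

For $t\ge1$, let $\omega_t$ be the largest power of $2$ dividing $t$, and call $t-\omega_t$ the parent of $t$. Obtain $g_t$ by applying Lemma 3.2 to the parent's potential, with $\omega=\omega_t$. Each index has at most $\ell$ ancestors, so the total loss of mass is at most a factor $e^{-\alpha d}$.

By (5), $\|g_t-g_{t-\omega_t}\|_\infty\le D\omega_t$, where $D=3\log(4L)/\delta$. The chain of parents from $t-1$ reaches $t-\omega_t$ in steps of total length $\omega_t-1$. Hence $\|g_t-g_{t-1}\|_\infty\le2D\omega_t$. Since $\sum_{t\le n}\omega_t\le n\ell$, we obtain (7).

For measurability, note that admissibility is preserved under uniform limits of $(b,g)$, because witnesses are weakly compact. So the inputs and valid outputs of Lemma 3.2 form a closed relation. Its sections are compact by (5) and the Arzelà–Ascoli theorem. A Borel relation with compact sections has a Borel selection [20, Theorem 18.18]. ∎

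### 3.2 Entropy via the Monge–Ampère measure

Let $\chi$ clip a real number to $[-2W,2W]$. For the current list, define on $\mathbb R^d$ and $\mathbb R^d\times\mathbb R^d$
$$A(x)=\frac{\|x\|^2}{2R^2}+\frac12\sum_{u\in\mathcal I}u(x)^2,\qquad b(x,y)=\frac{\langle x,y\rangle}{R^2}+\sum_{u\in\mathcal I}\chi(u(x))\,u(y).\tag{8}$$
Let $x$ be the position before a move, and let $\|x'-x\|_H\le1$. Then $|u(x')|\le W+1$ for all $u\in\mathcal I$. The clipping is inactive, so
$$A(x')-b(x',y)=\tfrac12\|x'-y\|_H^2-A(y).\tag{9}$$
Given $g\in C(\mathcal Y)$, our Lyapunov function is
$$\Psi(x)=\min_{y\in\mathcal Y}\{A(x)-b(x,y)+g(y)\}.$$

**Lemma 3.4.** *If $g$ is $\kappa$-admissible for $b$, then a noise step from $x$, with probe $w$, satisfies*
$$\mathbb E\,\Psi(x+\sigma H^{-1/2}\xi)-\Psi(x)\le\frac{\sigma^2}2\Big(1-\kappa^{1/d}\,\mathbb E\,q(w)^{1/d}\Big).$$

*Proof.* Consider the convex function
$$\varphi(\zeta)=\max_{y\in\mathcal Y}\Big\{\langle\zeta,H^{1/2}(y-x)\rangle-\tfrac12\|x-y\|_H^2+A(y)-g(y)\Big\}.$$
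By (9), $\Psi(x+H^{-1/2}\zeta)=\|\zeta\|^2/2-\varphi(\zeta)$ for $\zeta\in\mathbb B$. If $y$ attains the minimum defining $\Psi(x+H^{-1/2}\zeta)$, then $H^{1/2}(y-x)\in\partial\varphi(\zeta)$.

Put $\bar q(\zeta)=\kappa q(x+H^{-1/2}\zeta)$. The marginal conditions on the witness give
$$|\partial\varphi(E)|\ge\int_E\bar q$$
for every closed ball $E\subseteq\mathbb B$. The determinants from the two changes of variables cancel. Shrinking $E$ to a point and using Alexandrov's theorem gives $\det\nabla^2\varphi\ge\bar q$ almost everywhere in $\mathbb B$. By the arithmetic–geometric mean inequality, $\Delta\varphi\ge d\,\bar q^{1/d}$ there as measures.

The spherical mean formula now gives
$$\mathbb E\varphi(\sigma\xi)-\varphi(0)=\int_0^\sigma\frac td\,\frac{\Delta\varphi(t\mathbb B)}{|t\mathbb B|}\,dt\ge\int_0^\sigma t\,\mathbb E\,\bar q(tv)^{1/d}\,dt=\frac{\sigma^2}2\,\mathbb E\,\bar q(\sigma\sqrt Uv)^{1/d}.\qquad\blacksquare$$

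**Proof of Theorem 3.1.** **Step 1: a clock.** Inserting or deleting $u$ changes $b$ by at most $2W\operatorname{cost}(u)$ on $\mathbb R^d\times\mathcal Y$. Interpolate this change linearly in $\lceil2W\operatorname{cost}(u)\rceil$ ticks. This produces surpluses $b_0,b_1,\dots$ with $|b_t-b_{t-1}|\le1$, and at most $6W\mathcal C$ ticks in total.

Stop the analysis just before the first change that would bring the clock to $T$ or more. By (4) and Markov's inequality, this happens with probability at most $\alpha$. Let $n$ be the number of ticks used, so that $\mathbb En\le6\alpha^2T/\log^3T$.

Let $\mathcal E_1$ be the part of $\mathcal E$ on which the chosen noise step precedes the stop. Then $\Pr(\mathcal E_1)\ge1-2\alpha$. Each probe has a conditional density, so $w$ has a density $\mu$ on $\mathcal E_1$. Take $q=|\mathcal Y|\mu$, which is a deterministic function. Define $\Psi$ with the potentials $g_t$ of Lemma 3.3.

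**Step 2: the balance of $\Psi$.** Initially $\Psi=\min g_0$. At the end $\Psi\ge\min g_0-\tfrac12-n$, because the sum in the definition of $b$ is at most $n$ in absolute value.

By (9), descents do not increase $\Psi$. Insertions and deletions do not increase $A(x)$. By (7), they therefore increase $\Psi$ by at most $n+Cn\log^3T/\alpha$ in total, which has expectation at most $C\alpha T$.

Before the stop, the noise increments of $\Psi$ are bounded by a deterministic constant. Summing Lemma 3.4 over these steps gives
$$-\tfrac12-\mathbb En\le\frac T2\Big(1-e^{-\alpha}\,\mathbb E\big[q(w)^{1/d};\mathcal E_1\big]\Big)+C\alpha T.$$
Hence $\mathbb E[q(w)^{1/d};\mathcal E_1]\le1+C\alpha$.

**Step 3: the density bound.** On $\mathcal E_1$, put $G=d^{-1}\log(|\mathcal X|\mu(w))$. Step 2 and $|\mathcal X|\le e^{\alpha d}|\mathcal Y|$ give $\mathbb E[e^G;\mathcal E_1]\le1+C\alpha$. Also $\mathbb E[e^{-dG};\mathcal E_1]\le1$, so Hölder's inequality gives $\mathbb E[e^{-G};\mathcal E_1]\le1$. Thus
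$$\mathbb E[G^2;\mathcal E_1]\le\mathbb E[e^G+e^{-G}-2;\mathcal E_1]\le C\alpha.$$
Take $\mathcal E'=\mathcal E_1\cap\{G\le\alpha^{1/3}\}$ and apply Markov's inequality. ∎

## 4 Constrained Sampling

We use the following conditions, with $r\le1\le R$ and $F\ge1$ known.

- **(A1)** $K$ is a convex body with $r\mathbb B\subseteq K\subseteq R\mathbb B$.
- **(A2)** $f$ is convex and continuous on $K$, and $|f|\le F$.
- **(A3)** A separation oracle is available for $Q=\{(x,t):x\in K,\ f(x)\le t\}$.

If $f$ is $L$-Lipschitz and $f(0)=0$, then (A2) holds with $F=1+LR$. A separation oracle for $K$, together with values and subgradients of $f$, provides (A3).

**Theorem 4.1.** *Assume (A1)–(A3). Let $0<\varepsilon\le1/2$ and $\Lambda=\log(2dRF/(r\varepsilon))$. Tasks (S) and (I) for $\nu$ can be solved with $d(\Lambda/\varepsilon)^{O(1)}$ expected oracle calls.*

We first treat the uniform distribution and then lift.

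### 4.1 Cutting-plane sampler for the uniform distribution

For $0<\alpha\le1/100$ and a large universal constant $C_0$, set
$$\Lambda_\alpha=\log\frac{2dR}{r\alpha},\qquad\sigma=\Big(\frac\alpha{20}\Big)^2,\qquad W=\frac{C_0\Lambda_\alpha^4}{\alpha^3},\qquad N=\Big\lceil\frac{W^2d}{\sigma^2}\Big\rceil.\tag{10}$$
Then $W^2d\le T\le2W^2d$. We allow a $\gamma$-separation oracle with $0\le\gamma\le\sigma/4$, and write $\bar K=(1+\gamma)K$. For an exact oracle, $\bar K=K$.

Besides the state $(x,\mathcal I)$ of Section 3, the algorithm keeps an explicit log-concave density $p$, called the *model*. We write $\bar y$ for its mean and $c=\bar y/2$ for the *center*. The center sets the scale on which a cut counts as long or short. Integrals of $p$ need no oracle calls. Deletions follow every move, as in Section 3.

**Algorithm 1: cutting-plane walk.** Start with $x=0$, an empty list, and $p$ uniform on $R\mathbb B$. For $k=1,\dots,N$:

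1. While the oracle returns a vector $n$ at $z=(x+\sigma c)/(1+\sigma)$, call Cut$(z,n)$.
2. Take a noise step, with probe $w_k$.
3. Query $z=(w_k+3\sigma c)/(1+3\sigma)$. If it is accepted, set $O_k=z$. If the oracle returns $n$, set $O_k=0$ and call Cut$(z,n)$.

Output $O=O_k$ for a uniformly random $k$.

**Algorithm 2: Cut$(z,n)$.** Let $s(y)=\langle n,z-y\rangle$, which is nonnegative on $K$. Execute the first case that applies, where $\bar n=n/s(c)$.

1. *Model cut.* If $p\{s<0\}\ge1/10$, condition $p$ on $\{s\ge0\}$.
2. *Descent.* If $\|\bar n\|_{H^{-1}}<1$, move to $x-\sigma H^{-1}\bar n$.
3. *Insertion.* Insert $u(y)=\langle\bar n,y-x\rangle/\|\bar n\|_{H^{-1}}$. Multiply $p$ by $\exp\big(s/(8s(\bar y))\big)$ and normalize.

If $p$ has changed, query its mean. While the oracle returns a vector $n'$, condition $p$ on $\{\langle n',y-\bar y\rangle\le0\}$ and query the new mean. These also count as model cuts. Finally, update $c$. Thus $c\in\bar K$ whenever it is used.

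Passing from $w_k$ to $O_k$ may lose entropy at small scales, since $c$ depends on the trajectory. Combining independent runs restores it.

**Algorithm 3: uniform sampler.** Let $J=\lceil\Lambda_\alpha\rceil+1$, and let $O^{(1)},\dots,O^{(J)}$ be independent outputs of Algorithm 1. Put $U_0=0$ and $U_j=(1-\alpha)O^{(j)}+\alpha U_{j-1}$. Output $(1-\alpha)U_J+\alpha V$, where $V$ is independent and uniform on $r\mathbb B$.

**Theorem 4.2.** *Assume (A1). Algorithm 3 makes $O(d\Lambda_\alpha^9\alpha^{-10})$ expected oracle calls, and its output law $\varrho$ satisfies*
$$\mathsf{KL}\big(\varrho\,\|\,\mathrm{Unif}(\bar K)\big)\le C\Lambda_\alpha^2\alpha^{1/3}d.$$
*In particular, divergence $\varepsilon d$ is reached with $O(d\Lambda_\varepsilon^{69}\varepsilon^{-30})$ expected calls.*

### 4.2 Proof of Theorem 4.2

Suppose case 1 of Algorithm 2 does not apply. Then $s(\bar y)>0$, since otherwise $p\{s<0\}\ge1/e$. Moreover,
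$$2s(c)=s(\bar y)+s(0),\qquad s(0)\ge r\|n\|.\tag{11}$$
So $\bar n$ is well defined and $\|\bar n\|\le2/r$. Write $\rho=s/s(c)$ for the relative slack. If the cut inserts $u$, denote this function by $\rho_u$.

**Lemma 4.3.** *(a) A call from Step 3 of Algorithm 1 never causes a descent.*

*(b) Every descent from $x$ to $x'$ satisfies $\|x'-x\|_H\le\sigma$ and $\|x'-y\|_H^2\le\|x-y\|_H^2-\sigma^2$ for $y\in K$.*

*(c) Every inserted $u$ satisfies $\|\nabla u\|\le2/r$ and $|u(y)|\le1+\rho_u(y)$ for $y\in K$.*

*Proof.* (a) Let $x_0,H_0$ be the position and metric before the noise step. Then $x_0=(1+\sigma)z_0-\sigma c$ for an accepted point $z_0\in\bar K$. By (11), $s(z_0)\ge-\gamma s(0)\ge-2\gamma s(c)$. Hence $\rho(x_0)\ge-2\sigma$, while $\rho(w_k)=-3\sigma$.

It follows that $\langle\bar n,w_k-x_0\rangle\ge\sigma$. Since $\|w_k-x_0\|_{H_0}\le\sigma$, we get $\|\bar n\|_{H_0^{-1}}\ge1$. Deletions only increase this dual norm.

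(b) In Step 1 we have $\rho(x)=-\sigma$. Thus $\langle\bar n,x-y\rangle\ge\sigma$ on $K$, and the squared distance changes by
$$\sigma^2\|\bar n\|_{H^{-1}}^2-2\sigma\langle\bar n,x-y\rangle\le-\sigma^2.$$

(c) The gradient bound follows from $\|\bar n\|\le2/r$. Also $|u(y)-u(z)|\le\rho_u(y)$ on $K$, so it suffices to show $|u(z)|\le1$. In Step 1, $|u(z)|\le\sigma$. In Step 3, $|u(z)-u(w_k)|\le3\sigma$. Moreover $|u(w_k)|\le2\sigma$, because $\|\nabla u\|_{H_0^{-1}}\le1$ and $\|w_k-x\|_{H_0}\le2\sigma$. ∎

Let $N_{\rm cut},N_{\rm des},N_{\rm ins},N_{\rm del}$ count model cuts, descents, insertions and deletions. For a fixed $y_0\in K$, put
$$P=\sum_{u\text{ inserted}}\big(1+\rho_u(y_0)\big).$$
The next lemma shows that, on average, no point of $K$ has much more slack than the center.

**Lemma 4.4.** *At all times, $N_{\rm cut}+P\le C_1\Lambda_\alpha(d+N_{\rm del})$ for a universal $C_1$.*

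*Proof.* At an insertion, consider the variable $S=s(y)/s(\bar y)$ with $y\sim p$. It is log-concave with mean $1$, and $\Pr(0\le S\le1)\ge1/e-1/10>1/4$. Its density therefore exceeds $1/4$ somewhere, so its standard deviation is at most $4$. The tail bound of Section 2 gives
$$\mathbb Ee^{S/8}\le2e^{5/8}<4.$$

For $y\in K'=(y_0+K)/2$, (11) gives $s(y)/s(\bar y)\ge\rho_u(y_0)/4$. Each model cut multiplies $p$ on $K$ by at least $10/9$. Consequently,
$$1\ge\int_{K'}p\ge\Big(\frac r{2R}\Big)^d\Big(\frac{10}9\Big)^{N_{\rm cut}}4^{-N_{\rm ins}}\exp\Big(\frac1{32}\sum_u\rho_u(y_0)\Big).$$
Thus $N_{\rm cut}+P\le C(d\Lambda_\alpha+N_{\rm ins})$.

An insertion doubles $\det H$, and a deletion divides it by at most $1+4R^2/r^2$. Bounding the determinant by the trace gives
$$\frac{2^{N_{\rm ins}}}{(1+4R^2/r^2)^{N_{\rm del}}}\le\det(R^2H)\le\Big(1+\frac{4R^2N_{\rm ins}}{r^2d}\Big)^d\le\Big(\frac{8R^2}{r^2}\Big)^de^{N_{\rm ins}/2}.$$
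Since $\log2>1/2$, we get $N_{\rm ins}\le C\Lambda_\alpha(d+N_{\rm del})$. ∎

**Lemma 4.5.** *Algorithm 1 terminates, makes $O(N)$ expected calls, and satisfies $\mathbb E(N_{\rm cut}+P)\le C\Lambda_\alpha d$.*

*Proof.* We track $A(x)-b(x,y_0)$, with $A,b$ as in (8). It starts at $0$ and is always at least $-\tfrac12-2W\sum_{u\in\mathcal I}|u(y_0)|$. By (8), (9) and Lemma 4.3, it changes as follows.

- A noise step adds $\sigma^2/2+\sigma\langle\xi,H^{1/2}(x-y_0)\rangle$.
- A descent subtracts at least $\sigma^2/2$.
- An insertion leaves it unchanged.
- Deleting $u$ adds at most $-W^2/2+2W|u(y_0)|$.

Let $M$ be the running sum of the terms linear in $\xi$. By Lemma 4.3(c), at all times
$$\sigma^2N_{\rm des}+W^2N_{\rm del}\le1+T+2M+4WP.$$
Since $W\ge8C_1\Lambda_\alpha$, Lemma 4.4 gives $4WP\le W^2(d+N_{\rm del})/2$. Therefore
$$\sigma^2N_{\rm des}+\tfrac12W^2N_{\rm del}\le2T+2M.\tag{12}$$

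The sum $M$ is constant between noise steps. Hence (12) and Lemma 4.4 show that every loop terminates. At a noise step, $\|x\|\le2R$ and $H$ is bounded in terms of $N_{\rm ins}$. By induction on $k$, the increments of $M$ are bounded by deterministic constants. They are conditionally centered, so $\mathbb EM=0$.

Now (12) gives $\mathbb EN_{\rm des}\le2N$ and $\mathbb EN_{\rm del}\le8d$. Lemma 4.4 gives the last claim. The number of calls is at most $2N+N_{\rm des}+3(N_{\rm cut}+N_{\rm ins})$. ∎

**Proposition 4.6.** *The output $O$ of Algorithm 1 lies in $\bar K$. There is an event $\mathcal E'$ of probability at least $1-C\alpha^{1/3}$ such that, for every compact $S$,*
$$\Pr(\mathcal E',O\in S)\le e^{\alpha^{1/3}d}\,\frac{|S+3\sigma(\bar K-\bar K)|}{|\bar K|}.\tag{13}$$

*Proof.* Put $\lambda=2/\alpha$ and $\mathcal Y(y_0)=K\cap((1+\lambda)y_0-\lambda K)$. By Fubini's theorem,
$$\int_K|\mathcal Y(y_0)|\,dy_0=\Big(\frac\lambda{1+\lambda}\Big)^d|K|^2.$$
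Fix $y_0\in K$ for which $\mathcal Y=\mathcal Y(y_0)$ has volume at least $e^{-\alpha d/2}|K|$.

By Lemma 4.3, Algorithm 1 is an adaptive walk for $\mathcal Y$. Since $\rho_u\ge0$ on $K$, we have $\rho_u\le(1+\lambda)\rho_u(y_0)$ on $\mathcal Y$. Thus $\mathcal C\le(1+\lambda)P$, and Lemma 4.5 gives $\mathbb E\mathcal C\le C\Lambda_\alpha d/\alpha$. We also have $\log T\le C(\Lambda_\alpha+\log C_0)$. So (10) implies (4) when $C_0$ is large.

Let $\mathcal X=\bar K+3\sigma(\bar K-\bar K)\subseteq2R\mathbb B$. Lemma A.1 gives
$$|\bar K|\le|\mathcal X|\le e^{(4\sqrt{3\sigma}+\gamma)d}|K|\le e^{\alpha d}|\mathcal Y|.$$
Let $\mathcal E$ be the event that Step 3 accepts in the chosen round. By Lemma 4.3(a), each rejection causes a model cut or an insertion. Hence $\Pr(\mathcal E^c)\le C\Lambda_\alpha d/N\le\alpha$. On $\mathcal E$, the probe is $w=O+3\sigma(O-c)\in\mathcal X$. Theorem 3.1 now gives (13). ∎

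**Proof of Theorem 4.2.** The oracle count follows from Lemma 4.5. Let $\mathcal G_j$ be the event that the first $j$ runs all satisfy their events $\mathcal E'$. Then $\Pr(\mathcal G_J^c)\le CJ\alpha^{1/3}$.

Define $U_j'$ by the same recursion as $U_j$, starting from an independent uniform point $U_0'\in\bar K$. Suppose $U'_{j-1}$ has density at most $M_{j-1}/|\bar K|$ on $\mathcal G_{j-1}$, where $M_0=1$. By independence, (13) and Lemma A.1, the density of $U_j'$ at $y$ on $\mathcal G_j$ is at most
$$\frac{M_{j-1}}{\alpha^d|\bar K|}\Pr\Big(\mathcal E',\,O\in\frac{y-\alpha\bar K}{1-\alpha}\Big)\le\frac{M_{j-1}}{|\bar K|}\,\frac{e^{(\alpha^{1/3}+4\sqrt\alpha)d}}{(1-\alpha)^d}.$$
We may therefore take $M_J=e^{CJ\alpha^{1/3}d}$.

Next, $\|U_J'-U_J\|\le2R\alpha^J\le\alpha^2r$. On $\mathcal G_J$, the density of the output at $y$ is thus at most
$$\frac{\Pr\big(\mathcal G_J,\ (1-\alpha)U_J'\in y+(1+\alpha)\alpha r\mathbb B\big)}{|\alpha r\mathbb B|}\le\Big(\frac{1+\alpha}{1-\alpha}\Big)^d\frac{M_J}{|\bar K|}.$$
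Conditionally on $\mathcal G_J^c$, the density is at most $1/|\alpha r\mathbb B|$, because $V$ is independent. The output always lies in $\bar K$. Convexity of $\mathsf{KL}$ and the inequality $-t\log t\le1-t$ give
$$\mathsf{KL}\big(\varrho\,\|\,\mathrm{Unif}(\bar K)\big)\le CJ\alpha^{1/3}d+\Pr(\mathcal G_J^c)(1+d\Lambda_\alpha)\le C\Lambda_\alpha^2\alpha^{1/3}d.$$
For the last claim, take $\alpha=(\varepsilon/(C'\Lambda_\varepsilon^2))^3$ with $C'$ large. ∎

### 4.3 Proof of Theorem 4.1

**Step 1: recentering.** Let $0<\eta\le1/2$. The body $Q\cap\{t\le F+2\}$ contains a ball of radius $r$. By Lemma A.3(a), $O(d\log(2RF/(r\eta)))$ calls find $(\hat x,\hat t)\in Q$ with $\hat t\le\min f+\eta$.

Put $\theta=\eta/(2F)$ and $r_1=\theta r$. The ball $(1-\theta)\hat x+r_1\mathbb B$ lies in $K$, and $f\le\hat t+\eta$ on it by convexity. Translate its center to the origin and subtract $\hat t$ from $f$. This changes $\log Z$ by a known amount and gives
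$$r_1\mathbb B\subseteq K\subseteq2R\mathbb B,\qquad f\ge-\eta\text{ on }K,\qquad f\le\eta\text{ on }r_1\mathbb B.\tag{14}$$

**Step 2: sampling.** Take $\eta=\varepsilon/8$ and $m=\lceil d/\eta^3\rceil$. Define
$$\hat K=\{(x,z)\in K\times\mathbb R^m:f(x)+\|z\|\le m\}.$$
This body lies between the centered balls of radii $r_1$ and $2R+m+1$. It has a separation oracle by Lemma A.2. The $x$-marginal of its uniform law is $Z_m^{-1}(1-f/m)_+^m\mathbf 1_K$, where $Z_m$ normalizes.

By Lemma A.3(b), $|f|\le2d/\eta\le m/2$ on a set of $\nu$-measure at least $1-\eta$. On that set, $(1-f/m)^m\ge e^{-f-f^2/m}\ge e^{-f-4\eta d}$. Hence $Z_m\ge e^{-6\eta d}Z$. Since $(1-f/m)_+^m\le e^{-f}$, the marginal is at most $e^{6\eta d}\nu$ pointwise.

Apply Theorem 4.2 to $\hat K$ with accuracy $\eta^4$, and discard $z$. By data processing,
$$\mathsf{KL}(\varrho\|\nu)\le\eta^4(d+m)+6\eta d\le\varepsilon d.$$
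This proves (S) with the stated cost.

**Step 3: integration.** Now take $\eta=\varepsilon/(C'\Lambda)$ in (14), with $C'$ large. Put $\beta_j=(1+\eta)^j\eta/(2R)$. Let $J=O(\Lambda/\eta)$ be the first index with $\beta_J\ge d/(\eta r_1)$. Define
$$Z_j=\int_Ke^{-f(x)-\beta_j\|x\|}\,dx,\qquad Z_*=\int_{\mathbb R^d}e^{-\beta_J\|x\|}\,dx=\frac{d!\,|\mathbb B|}{\beta_J^d},$$
and let $\nu_j$ be the law corresponding to $Z_j$. Under the law corresponding to $Z_*$, the mean norm is $d/\beta_J\le\eta r_1$. Hence (14) and Markov's inequality give
$$|\log(Z_0/Z)|\le\eta,\qquad|\log(Z_J/Z_*)|\le3\eta,\qquad0\le D:=\log(Z_0/Z_J)\le Cd\log\frac{2dRF}{r\eta}.\tag{15}$$

Let $n=\lceil40/\eta\rceil$. For each $0\le j<J$, draw independent points $X_{1j},\dots,X_{nj}$ with divergence at most $\eta d/(40J)$ from $\nu_j$. This is possible by part (S) and Lemma A.2. Set
$$S=\frac\eta n\sum_{i,j}\beta_j\|X_{ij}\|,\qquad\hat Z=Z_*e^S.$$
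For exact samples, the products of normalizing constants telescope:
$$\mathbb Ee^{-nS}=e^{-nD},\qquad\mathbb Ee^{nS/(1+\eta)}=(Z_{-1}/Z_{J-1})^n\le e^{n(D+\eta)}.$$
So, for exact samples, the inequalities
$$D-\eta d\le S\le(1+\eta)(D+2\eta d)\tag{16}$$
fail with probability at most $2e^{-n\eta d}$. The joint law of our samples has divergence at most $n\eta d/40$ from the exact one. By (3), (16) fails for them with probability at most
$$\frac{n\eta d/40+\log2}{n\eta d-\log2}<\frac1{10}.$$
For $C'$ large, (15) and (16) give $|\log(\hat Z/Z)|\le\varepsilon d$. We used $(\Lambda/\varepsilon)^{O(1)}$ samples, each at accuracy $(\varepsilon/\Lambda)^{O(1)}$. ∎

### 4.4 Other oracles and a lower bound

Both results below are proved in Appendix B.

**Corollary 4.7.** *Assume (A1), and let $0<\varepsilon\le1/2$.*

*(a) With a membership oracle for $K$, tasks (S) and (I) for $\mathrm{Unif}(K)$ take $d^2(\Lambda_\varepsilon/\varepsilon)^{O(1)}$ expected calls.*

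*(b) With a linear optimization oracle for $K$, one can approximate $|K|^{1/d}$ within a factor $2e^\varepsilon$, with probability at least $9/10$, using $d(\Lambda_\varepsilon/\varepsilon)^{O(1)}$ expected calls.*

**Theorem 4.8.** *Let $d$ be even, and consider bodies with $\mathbb B\subseteq K\subseteq2^{10}\sqrt d\,\mathbb B$. Each of the following tasks needs at least $d/12-1$ expected separation calls on some instance: sampling within divergence $d$ of $\mathrm{Unif}(K)$, and approximating $|K|^{1/d}$ within a factor $2$ with probability $2/3$.*

## 5 Composite Sampling

For the target $\tilde\nu$ in (1), normalize $f(0)=h(0)=0$ and assume the following.

- **(B1)** $f$ and $h$ are convex on $\mathbb R^d$, with known Lipschitz constants $L_f$ and $L_h$.
- **(B2)** $\mathbb E_{\tilde\nu}\|X\|\le R$ for a known $R\ge1$.
- **(B3)** A separation oracle is available for $\widetilde Q=\{(x,s,t):h(x)\le s,\ f(x)+s\le t\}$.

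The set $\widetilde Q$ is the double lifting of Dang and Liang. They build its oracle from values and either subgradients or proximal maps of each function [1, Section 5.2].

**Theorem 5.1.** *Assume (B1)–(B3). Let $0<\varepsilon\le1/2$, $L=1+L_f+L_h$ and $\Lambda=\log(2dLR/\varepsilon)$. Tasks (S) and (I) for $\tilde\nu$ can be solved with $d(\Lambda/\varepsilon)^{O(1)}$ expected oracle calls.*

*Proof.* Put $\eta=\varepsilon/8$, $R_1=R/\eta$ and $s_1=LR_1+3+\log(1/\eta)$. Define
$$\widetilde K=\{(x,s):\|x\|\le R_1,\ h(x)\le s\le s_1\},\qquad\tilde f(x,s)=f(x)+s.$$
The body $\widetilde K$ lies between the balls of radii $1/L$ and $R_1+s_1+2$ about $(0,2)$. On it, $|\tilde f|\le2s_1$. The epigraph of $\tilde f$ over $\widetilde K$ is $\widetilde Q$ intersected with two explicit constraints. Thus Theorem 4.1 applies in dimension $d+1$.

Integrating $e^{-\tilde f}\mathbf 1_{\widetilde K}$ over $s$ gives
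$$e^{-f(x)-h(x)}\big(1-e^{h(x)-s_1}\big)\mathbf 1_{\{\|x\|\le R_1\}}.$$
This function is at most $e^{-f-h}$. By (B2), its integral is at least $(1-\eta)^2\tilde Z\ge e^{-4\eta}\tilde Z$. So the normalized marginal is at most $e^{4\eta}\tilde\nu$. Apply Theorem 4.1 with accuracy $\eta$ and discard $s$. In both tasks, the error is at most $\eta(d+1)+4\eta\le\varepsilon d$. ∎

## 6 Conclusions

At fixed accuracy per dimension, sampling and integrating a log-concave function have the same oracle complexity as minimizing its potential, up to logarithms. The volume radius of any convex body can therefore be computed without first rounding the body. The analytical tool is Lemma 3.2, which lets a transport potential follow a metric that depends on the trajectory.

Our method does not give a nearly linear bound in total variation for arbitrary bodies from a cold start. Such a result would have to remove the bias caused by adapting the metric, whereas Theorem 3.1 only bounds it.

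## A General Results

The first lemma is an inequality of Rogers–Shephard type.

**Lemma A.1.** *If $K$ is a convex body containing $0$ and $0<t\le1/4$, then $|K+t(K-K)|\le e^{4\sqrt t\,d}|K|$.*

*Proof.* Let $s=\sqrt t$ and $E=(1-s)K-s^2K$. The pairs $(z,y)$ with $y\in K$ and $z+sy\in K$ have total volume $|K|^2$. Let $z=(1-s)y_1-s^2y_2$ with $y_1,y_2\in K$. Every $y\in(1-s)K+sy_2$ gives such a pair, because $z+sy\in(1-s^2)K$. Hence $|E|\le(1-s)^{-d}|K|$.

Finally, $K+t(K-K)\subseteq\frac{1+t}{1-s}E$ and $(1+t)/(1-s)^2\le e^{4s}$. ∎

**Lemma A.2.** *Let $\psi$ be an explicit finite concave function of $(x,z)$. One call to the oracle for $Q$ answers a separation query for $\{(x,z):(x,\psi(x,z))\in Q\}$.*

*Proof.* Query $(x,\psi(x,z))$. A returned vector $(n,\tau)$ has $\tau\le0$, because $Q$ is unbounded above. The function $(x',z')\mapsto\langle n,x'\rangle+\tau\psi(x',z')$ is then convex. It is strictly smaller on the set than at $(x,z)$, so any subgradient at $(x,z)$ separates. ∎

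Section 4.3 uses $\psi(x,z)=m-\|z\|$ and $\psi(x,t)=t-\beta_j\|x\|$. The last lemma collects two standard facts.

**Lemma A.3.** *(a) Let a convex body in $\mathbb R^n$ contain a ball of radius $r'$ and lie in a known ball of radius $R'$. For $0<\theta<1$, $O(n\log(2R'/(r'\theta)))$ separation calls find a feasible point that minimizes a given linear function to within $\theta$ times its range.*

*(b) Under (A1) and (A2), $\mathbb E_\nu f\le\min f+d$.*

*Proof.* (a) Run the center-of-gravity method, cutting with the objective at feasible queries. Each step removes at least a fraction $1/e$ of the volume. Consider the copy of the body shrunk by $\theta$ about a minimizer. After the stated number of steps, some point of this copy has been removed. Only an objective cut can remove it, and the corresponding query is at least as good.

(b) Shrink $K$ by a factor $s<1$ about a minimizer. Convexity and Jensen's inequality give
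$$Z\ge s^dZ\exp\big((1-s)(\mathbb E_\nu f-\min f)\big).$$
Take logarithms, divide by $1-s$, and let $s\uparrow1$. ∎

## B Proofs for Subsection 4.4

**Proof of Corollary 4.7.** (a) Scale so that $R=1$. We use the following result of [8]. If $r'\mathbb B\subseteq K'\subseteq\mathbb B$ and $0<\delta<1/2$, then $O(d\log(d/(r'\delta)))$ membership calls suffice, with probability at least $1-\delta$, to do one of two things:

- certify that $z\in K'+\delta\mathbb B$;
- find a unit $n$ with $\langle n,y-z\rangle\le\delta$ whenever $y+\delta\mathbb B\subseteq K'$.

Choose the parameters (10) for inner radius $r/2$. Let $\gamma=\sigma/4$, $K_0=K/(1+\gamma)$ and $K'=(1+\gamma/2)K_0$. If $\delta\le\gamma r/8$, then $K_0+2\delta\mathbb B\subseteq K'$ and $K'+\delta\mathbb B\subseteq K$. Each successful answer is therefore a valid $\gamma$-separation answer for $K_0$, and $\bar K_0=K$.

Run Algorithm 1 on $K_0$. Return $0$ if it exceeds $CN/\alpha$ simulated calls, reaches an undefined step, or produces a point that fails a membership test. Take also $\delta\le\alpha^2/(CN)$. This run agrees with a run on an always valid oracle, except with probability $2\alpha$. Hence Proposition 4.6 still holds, and so does Theorem 4.2.

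For (I), the reductions of Section 4.3 involve only the potentials $\beta\|x\|$, whose minimizer is known. Their lifted bodies have explicit inner balls and membership oracles. So the sampler just described applies to them.

(b) Let $D=K-K$. Two linear optimization calls give a separation call for the polar body $D^\circ$, which lies between the centered balls of radii $1/(2R)$ and $1/(2r)$. The inequalities of Kuperberg [21], Santaló, Brunn–Minkowski and Rogers–Shephard [22] give
$$\frac{\pi^d}{d!}\le|D||D^\circ|\le|\mathbb B|^2\le\frac{(2\pi)^d}{d!},\qquad2^d|K|\le|D|\le4^d|K|.$$
Thus $\frac\pi2(d!\,|D^\circ|)^{-1/d}$ is within a factor $2$ of $|K|^{1/d}$. Apply Theorem 4.1 to $D^\circ$. ∎

**Proof of Theorem 4.8.** Let $d=2m$ and $a=2^{10}$. For $\tau\in\{\pm1\}^m$ and $M\in\{2,a\}$, let $K_{\tau,M}\subset\mathbb R^m\times\mathbb R^m$ be defined by
$$\|x\|_\infty\le a,\qquad\|y\|_\infty\le2+\tau_ix_i\quad(i=1,\dots,m),\qquad\|y\|_\infty\le M.$$
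These bodies have the stated radii. Moreover,
$$|K_{\tau,2}|\le(8a)^m,\qquad|K_{\tau,a}|\ge(a^2/2)^m\ge8^d|K_{\tau,2}|.$$

Choose $\tau$ uniformly. The oracle scans the constraints in the order written and returns a subgradient of the first violated one. Reveal $\tau_i$ when the scan reaches constraint $i$ and at least one value of $\tau_i$ would violate it. The answers depend only on $M$ and on revealed signs. Each newly revealed sign stops the scan with conditional probability at least $1/2$. So each call reveals at most two signs in conditional expectation.

Call a query *decisive* if it has $\|y\|_\infty>2$ and reaches the last constraint. After a decisive query, all $m$ signs are revealed. Before one occurs, the answers for the two values of $M$ coincide.

A factor-$2$ estimate of the volume radius distinguishes the two values of $M$. It therefore requires a decisive query with probability at least $1/3$. For a sampler on $K_{\tau,a}$, (3) shows that the output lies in $K_{\tau,2}$ with probability at most $(d+\log2)/(d\log8)\le2/3$. One extra query at the output is then decisive with probability at least $1/3$.

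In both cases, the expected number $\bar N$ of calls satisfies $2(\bar N+1)\ge m/3$. This gives $\bar N\ge d/12-1$. ∎
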